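\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\MIN}{\mathsf{MIN}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\slin}{s_{\mathrm{lin}}}
\newcommand{\sconv}{s_{\mathrm{conv}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\title{Safe deletion on a simplex:\\
one weight vector or exponentially many tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Deleting the most negative affine coordinate can lose the projection of a
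point onto a simplex with $n$ vertices. We ask how large a selection rule
must be to avoid this error when it may be designed for the given simplex
with unlimited preprocessing. Size is measured by the number of convex
decision regions, so the bounds apply to all comparisons of affine scores
and all linear decision trees. There is a sharp threshold at condition
number $1+4/\sqrt n$. Below it the most negative coordinate is always safe;
above it explicit simplices require exponentially many regions. The worst
case is $2^{n-o(n)}$, already at condition number $1+o(1)$. For every
simplex on the scale of the threshold, a rule of subexponential size can be
replaced, after an arbitrarily small fixed diagonal regularization, by a
single weight vector that makes the entire elimination correct. For
Gaussian simplices the transition occurs in ambient dimension
$n^2/(2\pi)$. Finally, if test outcomes may be combined by any Boolean
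function, the worst-case number of linear tests is $2^n$ up to polynomial
factors, and the number of convex tests remains exponential.
\end{abstract}

\section{Introduction}
If the affine minimizer of a strictly convex quadratic lies outside the
simplex, some coordinate vanishes at the constrained optimum. Naming one
such coordinate reduces the problem to a facet. Kosachev \cite{kosachev}
fixed one way of naming it, the choice of a most negative coordinate, and
characterized the Hessians for which that choice never fails. We fix the
Hessian and let the rule vary. Can a failing rule be repaired by rescaling
the coordinates, by using other scores, or by adding a moderate number of
comparisons?

\subsection{Problem and admissible rules}
Let $P=\{1,\ldots,n\}$ with $n\ge2$, let $A$ be symmetric positive definite
(SPD), and put
\[
 H=\{y\in\RR^n:\ee\T y=1\},\qquad \Delta=\{x\in H:x\ge0\}.
\]
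The face supported on $J\subseteq P$ is $\Delta_J$. If $y$ minimizes
$\frac12x\T Ax-b\T x$ on $H$, then the minimizer on $\Delta$ is the point
$x(y)\in\Delta$ nearest to $y$ in the norm of $A$. Every $y\in H$ occurs,
with $b=Ay$. A coordinate $h$ is \emph{safe at $y$} if $x_h(y)=0$.

The rule $\MIN$ of \cite{kosachev} deletes a most negative coordinate of
the affine minimizer and continues on the resulting face until that
minimizer is feasible. It is \emph{hereditarily correct} if it reaches the
optimum of every initial face, for all $b$ and all ties. Our lower bounds
concern the first deletion alone.

\begin{definition}
A \emph{safe cover} for $A$ is a list of convex sets
$C_1,\ldots,C_N\subseteq H$ with labels $h_1,\ldots,h_N\in P$, such that
the sets cover $H\setminus\Delta$ and $h_a$ is safe throughout
$C_a\setminus\Delta$. Let $s(A)$ be the least possible $N$.

A family of subsets of $H$, called \emph{tests}, is \emph{sufficient} if a
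safe coordinate at every $y\in H\setminus\Delta$ can be chosen knowing only
which tests contain $y$. Let $\slin(A)$ and $\sconv(A)$ be the least sizes
of sufficient families of halfspaces and of convex sets, respectively.
\end{definition}

The sets may depend on $A$ in any way and need not have short
descriptions. A safe rule that returns the label of the smallest of $N$
affine scores gives a safe cover of size $N$. So does a safe linear
decision tree with $N$ leaves. Both $\MIN$ and the choice of the farthest
violated facet use $n$ scores. Tabulating the whole solution map gives the
upper bounds in
\begin{equation}\label{eq:trivial}
 n\le s(A)\le2^n,\qquad \slin(A)\le n2^{n-1},\qquad \sconv(A)\le s(A).
\end{equation}

\subsection{Results and organization}
In the worst case, naming one safe coordinate takes nearly as many regions
as that table. Let $s_n(t)$ be the maximum of $s(A)$ over SPD matrices of
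order $n$ with spectral condition number at most $1+t/\sqrt n$.

\begin{theorem}\label{th:main}
The following statements hold for all sufficiently large $n$.
\begin{enumerate}
\item For fixed $0\le t<4$, one has $s_n(t)=n$, and $\MIN$ is hereditarily
correct on the whole class.
\item For fixed $t>4$, one has $s_n(t)\ge e^{cn}$ with $c=c(t)>0$.
\item If $t_n\to\infty$, however slowly, then $s_n(t_n)=2^{n-o(n)}$.
\end{enumerate}
\end{theorem}

Thus no rule with subexponentially many convex regions has a better
threshold than $\MIN$. Three further results treat individual matrices,
random matrices, and the larger classes of rules.
\begin{enumerate}
\item Fix $t,\delta>0$. For every $A$ with $\|A-I\|\le t/\sqrt n$ and $n$
large, either $s(A)$ is exponential, or one weight vector determines a
ratio rule for $A+\delta I$ that is correct on every face
(Theorem~\ref{th:dichotomy}).
\item For $n$ Gaussian vertices in $\RR^D$, with high probability, $\MIN$
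is hereditarily correct if $D\ge(1+\delta)n^2/(2\pi)$, and $s(A)$ is
exponential if $n\le D\le(1-\delta)n^2/(2\pi)$
(Theorem~\ref{th:gauss}).
\item There are rational matrices with $\slin(A)\ge2^n/(4n^{3/2})$, and
rational matrices with $\sconv(A)\ge(5/4)^{n-1}/n$
(Theorem~\ref{th:boolean}).
\end{enumerate}
Sections~\ref{sec:union}--\ref{sec:rows} develop the lower-bound method and
prove parts 2 and 3 of Theorem~\ref{th:main}. Section~\ref{sec:centers}
proves part 1. Sections~\ref{sec:dichotomy}--\ref{sec:boolean} prove the
three further results in order.

\subsection{Relation to pivoting, screening, and parametric programming}
The closest work is \cite{kosachev}. It shows that first-step safety of
$\MIN$ is recognizable in polynomial time and that correctness of the whole
run is coNP-complete. It also gives a failure on three vertices and reviews
the history of the rule. Those statements leave open whether another small
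rule succeeds on the same matrix. For $A=I$ every negative coordinate is
safe, which underlies Michelot's algorithm \cite{michelot}. Reducing a
nearest-point problem one index at a time is also the principle of the
critical-index method of Murty--Fathi \cite{murty}.

Our weight vector is the simplex form of an $n$-step vector.
Pang--Chandrasekaran \cite{pang} showed that such vectors make parametric
pivoting monotone, and Morris--Lawrence \cite{morris} characterized their
existence through hidden Minkowski matrices. Theorem~\ref{th:dichotomy} is
an approximate converse to the algorithmic statement: it derives a weight
vector from an arbitrary small safe cover.

The solution map of a parametric quadratic program is piecewise affine
\cite{bemporad} and can have exponentially many pieces even along one
regularization path \cite{gaertner}. Such counts do not bound $s(A)$ from
below. For $A=I$ there are $2^n-1$ optimal supports, whereas $s(I)=n$.
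Safe screening and constraint removal \cite{ndiaye,hou} give sufficient
conditions for discarding variables or constraints, but may discard nothing
on a particular input. We count the tests needed to guarantee one deletion
on every infeasible input. The rule-independent bound of Disser--Mosis
\cite{disser} counts iterations of an active-set method on nonquadratic
objectives, and so measures a different resource.

\subsection{Scope of the contribution and borrowed ideas}
The contributions are the lower bounds and the dichotomy. Part 1 of
Theorem~\ref{th:main} is an elementary perturbation estimate, included to
show that part 2 is sharp. Lemma~\ref{lem:center} adapts the classical
argument of \cite{pang}. We claim no priority for either.

Bounding a convex cover by taking midpoints is a familiar device; compare
the midpoint lemma of Lubin--Vielma--Zadik \cite{lubin}. Here midpoints
produce unions of supports. The quantities $\eta_\ell$ below are restricted
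isometry constants \cite{candes}. That random removal of coordinates acts
like diagonal regularization is known from dropout \cite{wager}; a related
effect is used in Section~\ref{sec:dichotomy}.

\section{Safe covers and union-closed families}\label{sec:union}
Norms are Euclidean or spectral unless indicated, and $\ee_S$ is the
indicator vector of $S$. For $d\in\RR^n$ and nonempty $J$, let $d^J$ be the
vector nearest to $d$ in the norm of $A$ among those supported on $J$ with
coordinate sum $\ee\T d$. The map $d\mapsto d^J$ is linear. For $y\in H$,
the vector $y^J$ is the affine minimizer on $J$, and $x(y)=y^J$ when
$J=\supp x(y)$.

All these projections depend only on the quadratic form of $A$ on
$\ee^\perp$, up to a positive factor. If $A=I+F$, we may therefore replace
$F$ by $\Pi F\Pi$, where $\Pi=I-\ee\ee\T/n$. This \emph{centering} gives
$F\ee=0$ and does not increase $\|F\|$.

With the constrained inverse
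$Q=A^{-1}-A^{-1}\ee\ee\T A^{-1}/(\ee\T A^{-1}\ee)$, the optimality
conditions say that $x=x(y)$ exactly when
\begin{equation}\label{eq:kkt}
 y=x-Qr,\qquad x\ge0,\qquad r\ge0,\qquad x\T r=0
\end{equation}
for some $r$ \cite[Section~2]{kosachev}. The set of $y$ with
$\supp x(y)=S$ is consequently convex. It is defined by $y^S_i>0$ for
$i\in S$ and $y_j^{S\cup\{j\}}\le0$ for $j\notin S$, because the last
coordinate is a negative multiple of the residual of $j$ at $y^S$
\cite[Appendix~B.3]{kosachev}. This gives the upper bounds on $s$ and
$\slin$ in \eqref{eq:trivial}. The sets of a safe cover are sufficient
tests. Finally, taking $r=e_h$ and $\supp x=P\setminus\{h\}$ shows that
every label must occur in a safe cover.

We examine a cover near all faces at once. For $d\in\RR^n$ and nonempty
$S$, let $u(S,d)$ be the solution of
\begin{equation}\label{eq:obstacle}
 \min\{u\T Au:\ \ee\T u=0,\ \ u_j\ge d_j\ \ (j\notin S)\}.
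\end{equation}
Its multipliers satisfy
\begin{equation}\label{eq:mult}
 Au+\nu\ee=\mu\ge0,\qquad \mu_S=0,\qquad
 \mu_j(u_j-d_j)=0\quad(j\notin S).
\end{equation}

\begin{lemma}[Unions of supports]\label{lem:union}
Fix a safe cover of size $N$, a vector $d$, and an index $o$ with $d_o>0$.
The collection of nonempty subsets of $P\setminus\{o\}$ is the union of
families $\cF_1,\ldots,\cF_N$, each closed under unions, such that
\[
 h_a\notin S,\qquad u_{h_a}(S,d)=d_{h_a}\qquad(S\in\cF_a).
\]
\end{lemma}
\begin{proof}
For $z\in\Delta$ with support $S\not\ni o$, put
$y(z,\varepsilon)=z+\varepsilon((\ee\T d)z-d)$. This point lies in
$H\setminus\Delta$ for $\varepsilon>0$, since its coordinate $o$ is
negative. For all small $\varepsilon>0$,
\begin{equation}\label{eq:local}
 x(y(z,\varepsilon))=y(z,\varepsilon)+\varepsilon u(S,d).
\end{equation}
Indeed, the right side is positive on $S$, equals
$\varepsilon(u_j-d_j)\ge0$ elsewhere, and satisfies \eqref{eq:kkt} with
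$r=\varepsilon\mu$.

Put $S$ in $\cF_a$ if some $z$ with support $S$ has
$y(z,\varepsilon)\in C_a$ for all small $\varepsilon>0$. Given $z$, some
$C_a$ contains these points along a sequence $\varepsilon\to0$, and then
along an interval by convexity. Thus every $S$ belongs to a family.
The point $y(z,\varepsilon)$ is affine in $z$, and the support of
$(z+z')/2$ is the union of the two supports. Hence $\cF_a$ is closed under
unions. The last assertion is safety of $h_a$ in \eqref{eq:local}.
\end{proof}

The next lemma lets us choose most of a support after the rule has chosen
its label.

\begin{lemma}[Filling a prescribed set]\label{lem:fill}
Let $d_o>0$, and assign a set $J_h\subseteq P$ to every $h\in P$. Let $R$
contain each element of $P\setminus\{o\}$ independently with probability
$p$. Let $\cG$ be a collection of nonempty subsets of $P\setminus\{o\}$,
and let $k\ge1$ be an integer with
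\[
 s(A)(1-p)^k<\Pr(R\in\cG).
\]
Then there are $R\in\cG$, an index $h$, and a set $S$ such that
\begin{equation}\label{eq:fill}
 R\subseteq S\subseteq R\cup J_h,\qquad |J_h\setminus S|\le k,\qquad
 h,o\notin S,\qquad u_h(S,d)=d_h.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:union} to a smallest cover. Fix $a$, put
$J=J_{h_a}\setminus\{o\}$, and let $S_a$ be the union of the members of
$\cF_a$ contained in $R\cup J$. This set is determined by $R\setminus J$.
If $R\in\cF_a$, then $R\subseteq S_a\in\cF_a$, so $R$ avoids
$J\setminus S_a$. Conditioning on $R\setminus J$ gives
\[
 \Pr\bigl(R\in\cF_a,\ |J\setminus S_a|\ge k\bigr)\le(1-p)^k.
\]
Some $R\in\cG$ therefore lies in none of these $s(A)$ events. Choose $a$
with $R\in\cF_a$, and take $h=h_a$ and $S=S_a$.
\end{proof}

\section{Row sums that force exponential covers}\label{sec:rows}
Write $A=I+F$, $F^\pm_{hj}=\max(\pm F_{hj},0)$, and
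$\eta_\ell=\max_{|T|\le\ell}\|F_{TT}\|$. In this section we take
\[
 d=A^{-1}\ee/(\ee\T A^{-1}\ee)
\]
and fix $o$ with $d_o>0$. Then $u\T Ad=0$ whenever $\ee\T u=0$, so
$w=d-u(S,d)$ is the solution of
\begin{equation}\label{eq:signed}
 \min\{w\T Aw:\ \ee\T w=1,\ \ w_j\le0\ \ (j\notin S)\}.
\end{equation}

\begin{lemma}\label{lem:row}
If $h\notin S$, $u_h(S,d)=d_h$, and $\eta_{2|S|}\le\eta\le1/4$, then
\[
 \sum_{j\in S}F_{hj}\le1+2\eta^2\sqrt{|S|}.
\]
\end{lemma}
\begin{proof}
Let $w$ be optimal for \eqref{eq:signed} under the extra restriction that
at most $|S|$ entries outside $S$ are nonzero. Put $T=S\cup\supp w$.
Stationarity on $T$ gives $A_{TT}w_T=\alpha\ee_T$ with $\alpha=w\T Aw>0$.
The vector $g=w_T/\alpha=A_{TT}^{-1}\ee_T$ satisfies
\[
 \|g-\ee_T\|\le\frac{\eta}{1-\eta}\sqrt{2|S|}\le2\eta\sqrt{|S|}.
\]
Since $g$ is negative on $T\setminus S$, it follows that
$|T\setminus S|\le4\eta^2|S|<|S|$ and $\|g-\ee_S\|\le2\eta\sqrt{|S|}$.

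The extra restriction is thus slack. For $i\in S$ and $j\notin T$, the
direction $e_i-e_j$ is feasible, whence $(Aw)_j\le\alpha$. These are the
remaining optimality conditions for \eqref{eq:signed}, so $w=d-u(S,d)$.
The hypothesis now gives $h\notin T$, and therefore $F_{hT}g\le1$.
Since $|T|+1\le2|S|$, we have $\|F_{hT}\|\le\eta$. Replacing $g$ by
$\ee_S$ proves the inequality.
\end{proof}

\begin{proposition}\label{prop:rows}
Let $8\le k\le\ell\le n$ be integers and $\eta_{4\ell}\le\eta\le1/4$.
Suppose every $h$ has a set $J_h$ with $|J_h|\le\ell$ and
\[
 \sum_{j\in J_h}F_{hj}>1+3\eta^2\sqrt\ell+2\eta\sqrt k.
\]
Then $s(A)\ge\frac12\exp(k^2/(2n))$.
\end{proposition}
\begin{proof}
Take $p=k/(2n)$ and $\cG=\{R:1\le|R|\le k\}$. Chebyshev's inequality gives
$\Pr(|R|>k)\le2/k$, and $\Pr(R=\varnothing)\le e^{-k/4}$. Hence
$\Pr(R\in\cG)>1/2$. If the bound on $s(A)$ fails, Lemma~\ref{lem:fill}
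supplies $h$ and $S$ as in \eqref{eq:fill}. Then $|S|\le2\ell$, and $S$
differs from $J_h$ in at most $2k$ elements. By Cauchy--Schwarz and
Lemma~\ref{lem:row},
\[
 \sum_{j\in J_h}F_{hj}\le\sum_{j\in S}F_{hj}+\eta\sqrt{2k}
 \le1+2\eta^2\sqrt{2\ell}+\eta\sqrt{2k},
\]
contrary to the hypothesis.
\end{proof}

\begin{corollary}\label{cor:rows}
Fix $t,\delta>0$. There is $c>0$ such that, for large $n$, the conditions
$\|F\|\le t/\sqrt n$ and $\min_h\sum_jF^+_{hj}\ge1+\delta$ imply
$s(A)\ge e^{cn}$.
\end{corollary}
\begin{proof}
Use $J_h=\{j:F_{hj}>0\}$, $\ell=n$, $\eta=t/\sqrt n$, and
$k=\lfloor n\min\{1,(\delta/(4t))^2\}\rfloor$.
\end{proof}

\subsection{An explicit family above the threshold}
\begin{proof}[Proof of Theorem~\ref{th:main}, part 2]
Fix a rational $\beta$ with $2<\beta<t/2$. By the prime number theorem in
arithmetic progressions, there is a prime $q\equiv1\pmod4$ with
$n\le q=n+o(n)$. With $\chi$ the quadratic character modulo $q$, put
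\[
 F_{ij}=\frac\beta n\,\chi(i-j)\qquad(i,j\in P).
\]
The full Paley matrix $(\chi(i-j))$ of order $q$ is symmetric with square
$qI-\ee\ee\T$. Thus $\|F\|\le\beta\sqrt q/n$, and the condition number of
$A$ is at most $1+(2\beta+o(1))/\sqrt n$. Each row of $F$ has at least
$(q-1)/2-(q-n)$ positive entries, whose sum is at least $\beta/2-o(1)$.
Corollary~\ref{cor:rows} applies.
\end{proof}

\subsection{The worst-case exponent}
\begin{proof}[Proof of Theorem~\ref{th:main}, part 3]
Fix $0<\alpha<1/4$. Choose a graph on $P$ whose adjacency matrix $G$ and
neighborhoods $\Gamma_h$ satisfy
\[
 \|G-\alpha\ee\ee\T\|\le2\sqrt n,\qquad
 |\Gamma_h|=(\alpha+o(1))n\quad\text{for all }h.
\]
A random graph of density $\alpha$ has both properties with probability
tending to one, by \cite{furedi} and Hoeffding's inequality. Put
$F=(\alpha\ee\ee\T-G)/(\alpha^2n)$. Then
$\|F\|\le2/(\alpha^2\sqrt n)$, so $A$ belongs to the required class for
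large $n$.

Let $\cG$ consist of the sets $R\subseteq P\setminus\{o\}$ with
\[
 |R|\ge n/2-n^{2/3},\qquad
 |R\cap\Gamma_h|\le|\Gamma_h|/2+n^{2/3}\quad\text{for all }h.
\]
Hoeffding's inequality gives $|\cG|\ge2^{n-2}$ for large $n$. Consider one
family $\cF_a$ of Lemma~\ref{lem:union}, with label $h$. For
$R\in\cG\cap\cF_a$, put $B=R\cap\Gamma_h$, and let $S$ be the union of all
members of $\cF_a$ whose intersection with $\Gamma_h$ is $B$. Then
$S\in\cF_a$, and Lemma~\ref{lem:row} gives
\[
 \frac{\alpha|S|-|B|}{\alpha^2n}\le1+o(1).
\]
Hence $|S|\le n/2+\alpha n+o(n)$ and $|S\setminus R|\le2\alpha n$.
The set $B$ determines $S$, so the pair $(B,S\setminus R)$ determines $R$.
With $\mathrm H_2$ the binary entropy, this shows
$|\cG\cap\cF_a|\le2^{(2\alpha+\mathrm H_2(2\alpha))n}$. Therefore
\[
 \log_2s(A)\ge\bigl(1-2\alpha-\mathrm H_2(2\alpha)\bigr)n-2.
\]
Let $n\to\infty$ and then $\alpha\to0$. The upper bound is
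\eqref{eq:trivial}.
\end{proof}

\section{Centers and correctness below the threshold}\label{sec:centers}
Call $d\in\RR^n$ a \emph{center} of $A$ if $d^J_i>0$ for all
$i\in J\subseteq P$. After normalization, it is a point of the simplex
whose orthogonal projection onto the affine hull of each face lies in the
relative interior of that face.

\begin{lemma}\label{lem:center}
Let $d$ be a center. At every $y\in H\setminus\Delta$, each minimizer of
$y_i/d_i$ is safe; hence $s(A)=n$. The rule that deletes a minimizer of
$y^J_i/d^J_i$ on the current face $J$, until $y^J\ge0$, is correct from
every initial face and for all ties.
\end{lemma}
\begin{proof}
Normalize $\ee\T d=1$, and put $\xi(\lambda)=x(d+\lambda(y-d))$ for
$\lambda>0$. This path is continuous, and its domain splits into finitely
many intervals of constant support. Where the support is $J$,
\[
 \xi(\lambda)/\lambda=d^J/\lambda+y^J-d^J.
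\]
Every coordinate of $\xi(\lambda)/\lambda$ is therefore nonincreasing.
At $\lambda=(1-\min_iy_i/d_i)^{-1}<1$, the point $d+\lambda(y-d)$ is
feasible and vanishes at each minimizer. These coordinates still vanish in
$\xi(1)=x(y)$.

Since $(d^J)^K=d^K$ for $K\subseteq J$, the vector $d^J_J$ is a center of
$A_{JJ}$. Each deletion thus preserves the optimum of the initial face,
and the terminal feasible affine minimizer equals that optimum.
\end{proof}

For $d\in[0,1]^n$ and nonempty $J$, define
\begin{equation}\label{eq:psi}
 \tau_J=\frac1{|J|}\sum_{j\notin J}d_j,\qquad
 v^J_j=\begin{cases}-\tau_J,&j\in J,\\ d_j,&j\notin J,\end{cases}\qquad
 \Psi_h(J)=d_h+\tau_J+(Fv^J)_h.
\end{equation}
Since $d_j^2\le d_j$, we have $\|v^J\|\le\sqrt{|J|}(1+\tau_J)$. The same
expression $\Psi$ approximates the condition for a center and the
condition for safety.

\begin{lemma}\label{lem:expand}
Let $A=I+F$, $\|F\|\le\epsilon\le1/2$, and $d\in[0,1]^n$.
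\begin{enumerate}
\item For $h\in J$,
$\ |d^J_h-\Psi_h(J)|\le(4\epsilon+2\epsilon^2\sqrt{|J|})(1+\tau_J)$.
\item Let $\epsilon=t/\sqrt n$ and $|S|\ge pn/2$ with $p>0$. Suppose
$d'\le d$, $d'_o>0$, $h,o\notin S$, and $u_h(S,d')=d'_h=d_h$. Then
\[
 \Psi_h(S)\ge-C_0\,\frac{1+\|d-d'\|}{\sqrt n},
\]
where $C_0$ depends only on $t$ and $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a nonempty polyhedron defined by $\ee\T u=0$ and constraints on
the coordinates outside $J$. Let $u$ minimize $u\T Au$ on it, and let
$u^0$ minimize the Euclidean norm. Adding their variational inequalities
gives $\|u-u^0\|^2\le(Fu)\T(u^0-u)$. Thus
$\|u\|\le2\|u^0\|$ and $\|u-u^0\|\le2\epsilon\|u^0\|$.
On $J$, the vectors $Au$ and $u^0$ have constant values $-\nu$ and
$-\tau$. Averaging over $J$ gives
$|\nu-\tau|\le4\epsilon\|u^0\|/\sqrt{|J|}$. Consequently, for every $h$,
\begin{equation}\label{eq:perturb}
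 \bigl|\nu+(Fu)_h-\tau-(Fu^0)_h\bigr|
 \le\bigl(4\epsilon/\sqrt{|J|}+2\epsilon^2\bigr)\|u^0\|.
\end{equation}

For assertion 1, impose $u_j=d_j$ outside $J$. Then $u=d-d^J$ and
$u^0=v^J$. For $h\in J$ we have $d^J_h=d_h+\nu+(Fu)_h$, so
\eqref{eq:perturb} is the required estimate.

For assertion 2, take $J=S$ and impose $u_j\ge d'_j$ outside $S$. By
\eqref{eq:mult}, $d_h+\nu+(Fu)_h\ge0$. Outside $S$ we have
$u^0_j=\max(d'_j,-\tau)$. The zero sum and $d'_o>0$ force $\tau>0$, so
$d'_j\le u^0_j\le d_j$ there. It follows that
\[
 |\tau-\tau_S|\le\frac{\sqrt n}{|S|}\|d-d'\|,\qquad
 \|u^0-v^S\|\le\bigl(1+\sqrt{n/|S|}\bigr)\|d-d'\|.
\]
Combine these bounds with \eqref{eq:perturb}, $|S|\ge pn/2$, and
$\tau_S\le2/p$.
\end{proof}

\begin{proposition}\label{prop:min}
Fix $t,\delta>0$. For large $n$, if $\|F\|\le t/\sqrt n$ and both
$\sum_jF^+_{hj}$ and $\sum_jF^-_{hj}$ are at most $1-\delta$ for every $h$,
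then $\MIN$ is hereditarily correct.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:expand}(1) to a principal block $A_{KK}$ with
$d=\ee_K$. For $h\in J\subseteq K$,
\[
 \Psi_h(J)=1+\tau_J+\sum_{j\in K\setminus J}F_{hj}
 -\tau_J\sum_{j\in J}F_{hj}\ge\delta(1+\tau_J).
\]
The error is at most $(4t+2t^2)(1+\tau_J)/\sqrt n$. Hence $\ee_K$ is a
center of every $A_{KK}$, and Lemma~\ref{lem:center} makes every deletion
of $\MIN$ safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 1]
If $A$ has condition number $\kappa$, scale it so that
$\|F\|\le(\kappa-1)/(\kappa+1)\le t/(2\sqrt n)$, and center $F$. The
positive and negative parts of a row then have equal sums, each at most
$\frac12\sqrt n\|F\|\le t/4<1$. Apply Proposition~\ref{prop:min}.
\end{proof}

\section{From a subexponential cover to one weight vector}
\label{sec:dichotomy}
Corollary~\ref{cor:rows} and Proposition~\ref{prop:min} say nothing about
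matrices having both large and small row sums. The next theorem includes
them. Up to scale, passing from $A$ to $A+\delta I$ merely divides $F$ by
$1+\delta$, so the regularization is small on the scale of the threshold.

\begin{theorem}\label{th:dichotomy}
For all $t,\delta>0$ there are $c>0$ and $n_0$ with the following property.
If $n\ge n_0$ and $\|A-I\|\le t/\sqrt n$, then $s(A)\ge e^{cn}$ or
$A+\delta I$ has a center.
\end{theorem}

The absence of a center yields one direction in which every coordinate
has a bad face. Lemma~\ref{lem:fill} then forces a small cover to use some
label on a support close to the bad face of that label.

\begin{proof}
We may assume $t\ge1$ and $F\ee=0$. Suppose that $A+\delta I$ has no
center. Choose $p\in(0,1)$ with
\begin{equation}\label{eq:p}
 (1-p)\delta/2-p(1+t^2)\ge\delta/4.
\end{equation}
With $C_0$ from Lemma~\ref{lem:expand}, choose $\beta\in(0,1)$ with
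$3C_0\beta\le\delta/8$, and put $\gamma_0=\beta^{\lceil\beta^{-2}\rceil}$.
Let $k=\lceil\rho n\rceil$, where $\rho\in(0,1/4)$ is sufficiently small in
terms of these constants, and finally take $n$ large. Implied constants
below depend only on $t$, $\delta$, and $p$.

\emph{A direction that is bad for every coordinate.}
Write $\tilde d^J$ for the projections defined by $A+\delta I$. The sets
\[
 O_h=\{d\in\Delta:\tilde d^J_h>0\text{ for every }J\ni h\}
\]
are relatively open, and $O_h\subseteq\{d_h>0\}$. If they covered $\Delta$,
we could shrink them to a closed cover. Each $\Delta_J$ would then be
covered by the closed sets indexed by $J$, and the
Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm} would give a point
common to all of them. That point would be a center.

Hence there are a nonzero $d\ge0$ and sets $J_h\ni h$ with
$\tilde d^{J_h}_h\le0$ for all $h$. Scale $d$ so that $d_o=\max_jd_j=1$.
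Let $\Psi$ be defined by \eqref{eq:psi} with the original $F$.
Lemma~\ref{lem:expand}(1), applied to $I+F/(1+\delta)$, gives
\begin{equation}\label{eq:bad}
 \Psi_h(J_h)\le-\delta(d_h+\tau_{J_h})+O(n^{-1/2})(1+\tau_{J_h}).
\end{equation}

\emph{Removing small entries.}
One of the intervals $[\beta^{i+1},\beta^i)$ with
$0\le i<\lceil\beta^{-2}\rceil$ contains at most $\beta^2n$ entries of $d$.
Let $\gamma\in[\gamma_0,1]$ be its right endpoint. Call $j$ \emph{heavy} if
$d_j\ge\gamma$ and \emph{light} otherwise. Put $d'_j=d_j$ at heavy indices
and $d'_j=-\beta\gamma$ at light ones. Then $d'_o=1$ and
\begin{equation}\label{eq:trunc}
 \|d-d'\|^2\le\beta^2n(2\gamma)^2+n(2\beta\gamma)^2\le(3\beta\gamma)^2n.
\end{equation}
For light $h$, redefine $J_h=P$. For heavy $h$, we have
$d_h+\tau_{J_h}\ge\gamma_0(1+\tau_{J_h})$, so \eqref{eq:bad} implies
\begin{equation}\label{eq:heavy}
 \Psi_h(J_h)\le-\tfrac\delta2(d_h+\tau_{J_h}).
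\end{equation}

\emph{A bad face survives random enlargement.}
Fix a heavy $h$. Since $F\ee=0$, we have $\Psi_h(J)=\psi(\Sigma(J))$ for
every nonempty $J$, where
\[
 \Sigma(J)=\sum_{j\notin J}
 \Bigl(F_{hj}d_j,\ F_{hj},\ \frac{d_j}n,\ \frac1n\Bigr),\qquad
 \psi(\Sigma)=d_h+\Sigma_1+\frac{\Sigma_3}{1-\Sigma_4}(1+\Sigma_2).
\]
Write $\Sigma=\Sigma(J_h)$, $\phi=|J_h|/n$, and $\tau=\tau_{J_h}$.
Replacing $\Sigma$ by $(1-p)\Sigma$ replaces the quotient $\tau$ by
\[
 \tau^*=\frac{(1-p)\phi}{(1-p)\phi+p}\,\tau,
 \qquad 0\le\tau-\tau^*\le\frac{p\tau}\phi.
\]
Also
$-(1+\Sigma_2)\le\Sigma_2^2=(\sum_{j\in J_h}F_{hj})^2\le t^2\phi$.
Using \eqref{eq:heavy} and \eqref{eq:p}, we obtain
\begin{equation}\label{eq:thin}
 \begin{split}
 \psi((1-p)\Sigma)
 &=(1-p)\psi(\Sigma)+p(d_h+\tau^*)-(1-p)(\tau-\tau^*)(1+\Sigma_2)\\
 &\le(1-p)\psi(\Sigma)+p(1+t^2)(d_h+\tau)\le-\delta\gamma/4.
 \end{split}
\end{equation}
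Let $\cG$ consist of the sets $R\subseteq P\setminus\{o\}$ such that
$|R|\ge pn/2$ and, for each heavy $h$,
\[
 \|\Sigma(J_h\cup R)-(1-p)\Sigma(J_h)\|_\infty\le n^{-1/3}.
\]
Each of the four coefficient vectors defining $\Sigma$ has norm at most
$t/\sqrt n$. In particular, omitting $o$ changes each mean by at most that
amount. Hoeffding's inequality and a union bound give
$\Pr(R\in\cG)\ge1/2$.

\emph{No label is possible.}
Suppose $s(A)(1-p)^k<1/2$. Apply Lemma~\ref{lem:fill} with $d'$ to obtain
$R$, $h$, and $S$.

If $h$ is heavy, then $S$ is obtained from $J_h\cup R$ by removing at most
$k$ elements. This changes each component of $\Sigma$ by at most
$t\sqrt{k/n}$. The function $\psi$ is $O(1)$-Lipschitz on
$\{\|\Sigma\|_\infty\le t,\ 1-\Sigma_4\ge p/2\}$, so \eqref{eq:thin} gives
\[
 \Psi_h(S)\le-\delta\gamma/4+O\bigl(\sqrt{k/n}+n^{-1/3}\bigr).
\]
On the other hand, Lemma~\ref{lem:expand}(2) and \eqref{eq:trunc} give
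$\Psi_h(S)\ge-\delta\gamma/8-C_0/\sqrt n$. As $\gamma\ge\gamma_0$, these
inequalities are incompatible for small $\rho$ and large $n$.

If $h$ is light, then $|P\setminus S|\le k\le n/2$. The zero-sum vector
equal to $d'$ outside $S$ and constant on $S$ has squared norm at most
$2k$. Thus $u=u(S,d')$ has norm $O(\sqrt k)$. In \eqref{eq:mult} we have
$|\nu|\le\|Au\|/\sqrt{|S|}$, and therefore
\[
 0\le\mu_h=d'_h+\nu+(Fu)_h\le-\beta\gamma_0+O(\sqrt{k/n}).
\]
This too is impossible for small $\rho$. We conclude that
$s(A)\ge\frac12(1-p)^{-k}\ge\frac12e^{p\rho n}$.
\end{proof}

Each such matrix consequently has its own sharp transition under
regularization.

\begin{corollary}
In the setting of Theorem~\ref{th:dichotomy}, let $\lambda^*$ be the
infimum of the $\lambda\ge0$ for which $A+\lambda I$ has a center. For
$\lambda\ge0$,
\[
 s(A+\lambda I)=n\quad\text{if }\lambda>\lambda^*,\qquad
 s(A+\lambda I)\ge e^{cn}\quad\text{if }
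 1+\lambda<\frac{1+\lambda^*}{1+\delta}.
\]
\end{corollary}
\begin{proof}
A center exists exactly when some linear term $b$ has $y^J_J>0$ on every
face. Keep $b$ fixed and add $\theta>0$ to $A_{jj}$. Only faces $J\ni j$
with $|J|\ge2$ are affected. If $q>0$ is the $j$th diagonal entry of the
constrained inverse of $A_{JJ}$, the deletion formula
\cite[Lemma~2.1]{kosachev} shows that the new affine minimizer is
$(y^J+\theta q\,y^{J\setminus\{j\}})/(1+\theta q)$. It is positive on $J$.
Thus increasing the diagonal preserves existence of a center, and
Lemma~\ref{lem:center} gives the first assertion. For the second, apply
Theorem~\ref{th:dichotomy} to $(A+\lambda I)/(1+\lambda)$.
\end{proof}

\section{Gaussian simplices}\label{sec:gauss}
Exponential covers are not confined to special constructions or to
condition numbers close to one.

\begin{theorem}\label{th:gauss}
Let $A=V\T V$, where $V$ is a $D\times n$ matrix of independent $N(0,1/D)$
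entries and $D=D(n)\ge n$. For each $\delta\in(0,1)$ there is $c>0$ such
that the following hold with probability tending to one.
\begin{enumerate}
\item If $D\ge(1+\delta)n^2/(2\pi)$, then $\MIN$ is hereditarily correct.
\item If $D\le(1-\delta)n^2/(2\pi)$, then $s(A)\ge e^{cn}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The singular values of any fixed $\ell$ columns of $V$ lie within
$(\sqrt\ell+r)/\sqrt D$ of one, except with probability $2e^{-r^2/2}$
\cite[Theorem~II.13]{davidson}. Take $r=2\sqrt{\ell\log(en/\ell)}$ and use
a union bound and $\ell\log(en/\ell)\le n\le D$. For each $\ell\le n$, this
gives
\begin{equation}\label{eq:rip}
 \eta_\ell\le15\sqrt{\ell\log(en/\ell)/D}
\end{equation}
with probability at least $1-2e^{-\ell}$.

Given the column $V_h$, the entries $F_{hj}$ with $j\ne h$ are independent
centered Gaussians of variance $\|V_h\|^2/D$. By Gaussian concentration,
Hoeffding's inequality, and a union bound, with probability tending to one
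every $h$ satisfies $\|V_h\|=1+o(1)$ and
\begin{equation}\label{eq:gaussrows}
 \sum_{j\ne h}F^\pm_{hj}=(1+o(1))\frac n{\sqrt{2\pi D}},\qquad
 \bigl|\{j:F_{hj}\ge D^{-1/2}\}\bigr|\ge\frac n{10}.
\end{equation}
If $D$ is at least a fixed positive multiple of $n^2$, then
\eqref{eq:rip} gives $\|F\|=O(n^{-1/2})$. In this range both assertions
follow from \eqref{eq:gaussrows}, Proposition~\ref{prop:min}, and
Corollary~\ref{cor:rows}.

For smaller $D$, choose an absolute constant $\gamma\in(0,1/10)$ such that
$L=900\log(e/\gamma)$ satisfies $3L\sqrt\gamma\le1/4$. Put
\[
 \ell=\lfloor\gamma n\rfloor,\qquad k=\lfloor\ell/(64L)\rfloor,\qquad
 \eta=\sqrt{L\ell/D}.
\]
Then \eqref{eq:rip} gives $\eta_{4\ell}\le\eta\le1/4$. Each of
$3\eta^2\sqrt\ell$ and $2\eta\sqrt k$ is at most $\ell/(4\sqrt D)$.
By \eqref{eq:gaussrows}, every row has $\ell$ entries with sum at least
$\ell/\sqrt D$. Proposition~\ref{prop:rows} therefore applies whenever
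$D<\ell^2/4$. The range $D\ge\ell^2/4$ was treated above.
\end{proof}

\section{Tests combined by an arbitrary Boolean function}
\label{sec:boolean}
A few tests can generate exponentially many cells. The preceding bounds on
$s(A)$ therefore do not give exponential bounds on $\slin(A)$ or
$\sconv(A)$. For these we use nearly flat simplices.

\begin{theorem}\label{th:boolean}
For every $n\ge6$ there are rational SPD matrices $A,A'$ of order $n$ with
\[
 \slin(A)\ge\frac{2^n}{4n^{3/2}},\qquad
 \sconv(A')\ge\frac{(5/4)^{n-1}}n.
\]
\end{theorem}

Put $m=n-1$, $[m]=\{1,\ldots,m\}$, and fix $1\le k\le m-3$. Define
\[
 L'=\{c\in\RR^n:c_n=0,\ c_j=(-1)^jf(j)\ (j\in[m]),\ \deg f\le k+1\},
 \qquad L=L'+\RR\ee,
\]
where $f$ ranges over real polynomials. Let $Q_0$ be the orthogonal
projector onto $L^\perp$. For rational $\sigma\in(0,1)$, the matrix
$A_\sigma=Q_0+\sigma^{-1}(I-Q_0)$ is rational and SPD. Its constrained
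inverse is
\[
 Q_\sigma=Q_0+\sigma(I-Q_0-\ee\ee\T/n).
\]
For a $k$-element set $K\subseteq[m]$, put $L_K=\{c\in L':c_K=0\}$.

\begin{lemma}[Forced supporting hyperplanes]\label{lem:forced}
Suppose $A_\sigma$ has a sufficient family of $N$ convex tests along a
sequence $\sigma\to0$. Then there are closed convex sets
$C_1,\ldots,C_N\subseteq H$ with the following property. For every $K$ and
every nonempty open subset $Z$ of the relative interior of
$\Delta_{K\cup\{n\}}$, there are an index $a$, a point $z\in Z$, and
$c\in L_K\setminus\{0\}$ such that
\begin{equation}\label{eq:forced}
 C_a\cap(z+L^\perp)\ne\varnothing,\qquad c\T y\ge0\quad(y\in C_a).
\end{equation}
If the tests are halfspaces, each $C_a$ is a halfspace, $H$, or empty.
\end{lemma}
\begin{proof}
Pass to a subsequence along which each test converges, in the
Painlev\'e--Kuratowski sense, to a closed convex set $C_a$, possibly empty.
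Any point off the boundary of $C_a$ in $H$ has a neighborhood that is
eventually contained in the corresponding test or eventually disjoint from
it \cite[Chapter~4]{rockafellar}. Limits of halfspaces have the stated form.

Put $S=K\cup\{n\}$ and $T=P\setminus S$. The members of $L_K$ have
coordinates $c_j=g_j\T\xi$ on $T$, where $\xi\in\RR^2$ and
\[
 g_j=(-1)^j\prod_{i\in K}(j-i)\,(1,j)\T.
\]
The vectors $g_j$ are pairwise linearly independent. For $r$ supported on
$T$ and $h\in T$, define $r^h\in r+L_K$ by
\[
 r^h_j=r_j-r_h\,g_j\T g_h/\|g_h\|^2\qquad(j\in T).
\]
Then $r^h_h=0$. When $r_j=\|g_j\|$ on $T$, all other entries of $r^h$ on
$T$ are positive by Cauchy--Schwarz. Since $|T|\ge3>\dim L_K$, there is a
nonempty open set $\Omega$ of positive vectors in $\RR^T$ on which
$Q_0r\ne0$ and every $r^h$ is nonnegative.

Take $(z,r)\in Z\times\Omega$ and put $y^*=z-Q_0r$. This point is
infeasible, because $r\T y^*=-\|Q_0r\|^2<0$. By \eqref{eq:kkt}, no $h\in S$
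is safe for $A_\sigma$ at $z-Q_\sigma r$, and $h\in T$ is not safe at
\[
 (1-\sigma)z+\sigma e_h-Q_\sigma r^h.
\]
All these points tend to $y^*$. If $y^*$ lay on no boundary $\partial C_a$,
they would eventually be infeasible with identical test outcomes,
contradicting sufficiency.

Thus the $N$ relatively closed sets $\{(z,r):z-Q_0r\in\partial C_a\}$ cover
$Z\times\Omega$, and one has an interior point. Choose a hyperplane
supporting $C_a$ at the image of that point. Since $\ee\T y=1$ on $H$, its
inequality can be written $c\T y\ge0$ with $c\ne0$. The affine function
$(z,r)\mapsto c\T(z-Q_0r)$ has an interior local minimum equal to zero, so
it vanishes identically. Hence $(Q_0c)_T=0$ and $c_S=0$. It follows that
$c\T Q_0c=0$, so $c\in L$. As $c_S=0$, we have $c\in L_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:boolean}]
It suffices to bound $N$ in Lemma~\ref{lem:forced}; the same bound then
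holds for $A_\sigma$ whenever $\sigma$ is sufficiently small.

For halfspaces, take $k=\lfloor m/2\rfloor$. The functional $c$ in
\eqref{eq:forced} is nonconstant on $H$ and vanishes at a point of $C_a$.
It is therefore determined by $a$ up to scale. Its polynomial $f$ has at
most $k+1$ roots, so one index $a$ serves at most $k+1$ sets $K$. Thus
\[
 N\ge\frac1{k+1}\binom mk\ge\frac1n\cdot\frac{2^m}{2\sqrt m}
 \ge\frac{2^n}{4n^{3/2}}.
\]

For convex tests, take $q=\lfloor n/5\rfloor$ and $k=m-1-2q$. We claim that
every nonzero $c\in L'$ has at least $q$ negative entries. Otherwise let
$B$ be its negative set and $g(x)=\prod_{i\in B}(x-i)^2$. Then
$\deg(fg)\le m-2$, so the finite difference of order $m-1$ vanishes:
\[
 \sum_{j=1}^m\binom{m-1}{j-1}c_j\,g(j)=0.
\]
All terms are nonnegative. Hence $f$ has at least $m-|B|>k+1$ roots, which
is impossible. By compactness, there is $\rho>0$ such that every $c\in L'$
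with $\|c\|_\infty=1$ has at least $q$ entries below $-\rho$.

For each sequence $\pi=(\pi_1,\ldots,\pi_k)$ of distinct elements of $[m]$,
apply the lemma with $K=\{\pi_1,\ldots,\pi_k\}$ and with $Z$ defined by
\[
 \sum_{i>l}z_{\pi_i}<\rho z_{\pi_l}\qquad(1\le l\le k).
\]
Denote the result by $a(\pi),z^\pi,c^\pi$, with $\|c^\pi\|_\infty=1$.
Suppose that $a(\pi)=a(\pi')$ and that the two sequences agree before
position $l$. Put $j=\pi'_l$. The vector $c^\pi$ annihilates $L^\perp$ and
vanishes at $n$ and on the common prefix. Thus \eqref{eq:forced} gives
\[
 0\le(c^\pi)\T z^{\pi'}\le(c^\pi_j+\rho)\,z^{\pi'}_j.
\]
This excludes at least $q$ values of $j$ outside the prefix. Among the
sequences with a given index $a$, each prefix of length $l-1$ therefore has
at most $m-q-l+1$ continuations. One index serves at most
$k!\binom{m-q}k$ of the $k!\binom mk$ sequences, and
\[
 N\ge\frac{\binom mk}{\binom{m-q}k}
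 =\frac{\binom mq}{\binom{2q+1}q}\ge\binom mq4^{-q}.
\]
The last expression is a largest one of the $n$ terms in the binomial
expansion of $(1+1/4)^m$. This proves the second bound.
\end{proof}

\section*{Scope of the results}
The bounds count regions or tests fixed before the linear term is known,
and require exact safety on every input. They are not bounds on running
time: an algorithm may form new tests adaptively, or solve the quadratic
program in polynomial time. Theorem~\ref{th:dichotomy} is proved only for
$\|A-I\|=O(n^{-1/2})$ and fixed $\delta>0$. The proof of
Theorem~\ref{th:boolean} gives no bound on the encoding length of $\sigma$,
and we do not claim that the base $5/4$ is optimal. For safe covers and for
linear tests, the base $2$ is optimal by \eqref{eq:trivial}.

\begin{thebibliography}{99}
\bibitem{bemporad} A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos,
The explicit linear quadratic regulator for constrained systems,
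\emph{Automatica} 38 (2002), 3--20.
\bibitem{candes} E.~J. Cand\`es and T.~Tao, Decoding by linear programming,
\emph{IEEE Trans. Inform. Theory} 51 (2005), 4203--4215.
\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, Local operator theory,
random matrices and Banach spaces, in \emph{Handbook of the Geometry of
Banach Spaces}, vol.~I, North-Holland, 2001, 317--366.
\bibitem{disser} Y.~Disser and N.~Mosis, An unconditional lower bound for
the active-set method on the hypercube, arXiv:2502.18019, 2025.
\bibitem{furedi} Z.~F\"uredi and J.~Koml\'os, The eigenvalues of random
symmetric matrices, \emph{Combinatorica} 1 (1981), 233--241.
\bibitem{gaertner} B.~G\"artner, M.~Jaggi, and C.~Maria, An exponential
lower bound on the complexity of regularization paths,
\emph{J. Comput. Geom.} 3 (2012), 168--195.
\bibitem{hou} Z.~Hou and K.~You, Reliably learn to trim multiparametric
quadratic programs via constraint removal, arXiv:2412.11098, 2024.
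\bibitem{kkm} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz, Ein Beweis
des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe, \emph{Fund. Math.} 14
(1929), 132--137.
\bibitem{kosachev} A.~Kosachev, Minimum-coordinate elimination on a
simplex: polynomial first-step safety and coNP-complete correctness,
arXiv:2610.33908, 2026.
\bibitem{lubin} M.~Lubin, J.~P. Vielma, and I.~Zadik, Mixed-integer convex
representability, \emph{Math. Oper. Res.} 47 (2022), 720--749.
\bibitem{michelot} C.~Michelot, A finite algorithm for finding the
projection of a point onto the canonical simplex of $\RR^n$,
\emph{J. Optim. Theory Appl.} 50 (1986), 195--200.
\bibitem{morris} W.~D. Morris, Jr. and J.~Lawrence, Geometric properties of
hidden Minkowski matrices, \emph{SIAM J. Matrix Anal. Appl.} 10 (1989),
229--232.
\bibitem{murty} K.~G. Murty and Y.~Fathi, A critical index algorithm for
nearest point problems on simplicial cones, \emph{Math. Programming} 23
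(1982), 206--215.
\bibitem{ndiaye} E.~Ndiaye, O.~Fercoq, and J.~Salmon, Screening rules and
its complexity for active set identification, arXiv:2009.02709, 2020.
\bibitem{pang} J.-S. Pang and R.~Chandrasekaran, Linear complementarity
problems solvable by a polynomially bounded pivoting algorithm,
\emph{Math. Programming Stud.} 25 (1985), 13--27.
\bibitem{rockafellar} R.~T. Rockafellar and R.~J-B Wets,
\emph{Variational Analysis}, Springer, 1998.
\bibitem{wager} S.~Wager, S.~Wang, and P.~Liang, Dropout training as
adaptive regularization, in \emph{Advances in Neural Information Processing
Systems} 26, 2013.
\end{thebibliography}
\end{document}
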